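\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\newcommand{\C}{\mathbb C}
\newcommand{\cl}{\overline\Omega}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\renewcommand{\Re}{\mathop{\rm Re}\nolimits}
\renewcommand{\Im}{\mathop{\rm Im}\nolimits}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Spectral sets from the double layer potential:\\
indefinite kernels and matrix-valued functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Crouzeix and Greenbaum (arXiv:2609.22460) proved that a domain is a
$\max(\rho,1+\sqrt{\rho/2})$-spectral set for an operator $A$ if a scalar shift
makes the double layer kernel $\mu(\sigma,A)$ positive with mass $\rho$. We
extend this theorem in two directions. First, we remove the positivity
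assumption. The new constant reduces to theirs for positive kernels and can be
smaller by an arbitrarily large factor. In particular,
$\|\int|\mu(\sigma,A)|\,ds\|+\frac14$ is always a spectral constant. Second, we
treat matrix-valued functions, on domains of any shape and connectivity. If $A$
is a matrix of order $n$, their hypothesis alone gives a \emph{complete}
$K$-spectral set with $K=2+3\rho+\frac\rho\pi\log(1+\log n)$. For operators, $n$
may be replaced by the degree of the function or by the Cauchy integral bound.
\end{abstract}

\paragraph{Mathematics subject classification:} 47A25; 47A30; 47A60.

\noindent{\bf Keywords:} spectral set, complete spectral set, double layer potential.

\section{Introduction}
Let $A$ be a bounded operator on a complex Hilbert space $H$. A compact set $X$
containing the spectrum ${\rm Sp}(A)$ is called \emph{$K$-spectral} for $A$ when
\begin{equation}\label{def}
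\|F(A)\|\le K\max_{z\in X}\|F(z)\|
\end{equation}
for every scalar rational function $F$ with poles off $X$. It is a
\emph{complete} $K$-spectral set when \eqref{def} also holds for $m\times m$
matrices $F=(F_{ab})$ of such functions, for all $m$, where $F(A)=(F_{ab}(A))$.
The closure of the numerical range $W(A)$ is $2$-spectral by the work of Jin
\cite{jin} and of Lorist and Schwenninger \cite{LS}, and completely so by
\cite{OAI}. Our subject is general regions, which need not be convex or contain
$W(A)$.

Throughout, $\Omega\supset{\rm Sp}(A)$ is a bounded open set whose boundary
consists of finitely many positively oriented rectifiable closed curves,
parametrized by arc length as $\sigma=\sigma(s)$. Integrals in $s$ run over the
whole boundary. Functions applied to $A$ are holomorphic near $\cl$, and
$\|\cdot\|_\infty$ is the maximum norm on $\cl$. Put
\[
R(s)=\frac{\sigma'(s)}{2\pi i}\,(\sigma(s)I-A)^{-1},\qquad
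\mu(\sigma,A)=R(s)+R(s)^*,\qquad \Lambda=\int\|R(s)\|\,ds .
\]
Since $f(A)=\int f(\sigma)R(s)\,ds$, the Cauchy bound $\Lambda\ge1$ is a complete
spectral constant for $\cl$, usually a poor one. The self-adjoint kernel $\mu$,
brought into this subject by Delyon and Delyon \cite{DD}, is the double layer
kernel. Its integral is $2I$.

By a \emph{splitting} of the kernel we mean a decomposition
\begin{equation}\label{split}
N(s):=\mu(\sigma(s),A)-\lambda(s)I=N_+(s)-N_-(s),\qquad N_\pm(s)\succeq0,
\end{equation}
with $\lambda$ real and $\lambda,N_\pm$ integrable. We attach to it the numbers
\[
p=\Big\|\int N_+\,ds\Big\|,\qquad q=\Big\|\int N_-\,ds\Big\|,\qquad d=p+q,
\qquad \rho=2-\int\lambda\,ds .
\]
The positive operators $\int N_\pm\,ds$ differ by $\rho I$, so $p-q=\rho$.
Splittings exist for every $A$, $\Omega$ and $\lambda$.

The main theorem of Crouzeix and Greenbaum \cite[Theorem 1]{CG26}, which rests on
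\cite{LS}, is the case $N_-=0$, where $d=p=\rho$. It states that $\cl$ is then
$\max(\rho,1+\sqrt{\rho/2})$-spectral. Their earlier estimate
\cite[Theorem 2]{CG19}, in the line of \cite{CP,CGL}, has the form
$d/2+\sqrt{d^2/4+c}$, where $c$ involves the norm of the map sending $f$ to the
Cauchy transform of $\bar f$. The merit of \cite{CG26} is that this geometric
quantity disappears. The price is that the kernel must be positive and the
functions scalar. We lift both restrictions without bringing $c$ back.

\begin{theorem}\label{th1}
For every splitting, $\cl$ is a $K_0$-spectral set for $A$, where $K_0$ is the
largest real root of
\begin{equation}\label{cubic}
(K-p-q)\,\big(2(K-1)^2-p\big)=2q^2 .
\end{equation}
This root satisfies $d\le K_0\le 1+\max(d,\frac12)$.
\end{theorem}

For $q=0$ this is the theorem of \cite{CG26}. Sections \ref{choice} and
\ref{examples} show that allowing $q>0$ can lower the constant by an unbounded
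factor, and that no bound in terms of $p$ and $q$ can be below $d$.

\begin{theorem}\label{th2}
For every splitting and every $m\times m$ matrix-valued function $F$,
\begin{equation}\label{mat}
\|F(A)\|\le\min\Big\{d+2m,\ \ 2+3d+\frac d\pi\log\ell\Big\}\,\|F\|_\infty ,
\end{equation}
where $\ell$ may be any one of the following numbers:
\begin{enumerate}
\item $m^2$;
\item $1+\log\nu$, if $F$ is the quotient of a matrix polynomial by a scalar
polynomial without zeros in $\cl$, both of degree at most $\nu$, with $\nu\ge1$;
\item $1+\log n$, if $A$ is annihilated by a polynomial of degree $n$;
\item $1+\log\Lambda$.
\end{enumerate}
With either of the last two values, $\cl$ is therefore a complete
$(2+3d+\frac d\pi\log\ell)$-spectral set for $A$.
\end{theorem}

For instance, under the hypothesis of \cite{CG26}, $\cl$ is a complete
$(2+4\rho)$-spectral set whenever $A$ is a matrix of order at most $10^9$. On an
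analytic Jordan domain we obtain a complete bound that depends on $A$ only
through $d$.

\begin{theorem}\label{th3}
Let $\varphi$ be holomorphic and injective on $\{|w|<e^\delta\}$, where
$0<\delta\le1$, and let $\Omega=\varphi(\{|w|<1\})$. For every splitting, $\cl$ is
a complete $K$-spectral set for $A$ with
$K=10+18d+d\log\big(1+\log\frac1\delta\big)$.
\end{theorem}

The closest earlier complete bounds are those of Putinar and Tsikalas \cite{PT}.
They obtain the constant $2$ for an intersection of two spectral disks. On
analytic Jordan domains they obtain $\max(\rho,\sqrt{2+2V^2})$, where $V$ is the
norm of a weighted Grunsky matrix of $\Omega$, provided that $N_-=0$,
$\rho\ge\sqrt2$ and $\lambda\,ds$ is a multiple of the equilibrium measure
\cite[Theorem D]{PT}. Hartz and McCarthy \cite{HM} treat scalar correction terms,
as on a disk. The estimate of \cite{CG19} also has a complete version, as noted
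in \cite{PT}. In the scalar case, Badea, O'Loughlin and Virtanen \cite{BOV}
replace positivity, at $\rho=2$, by contractivity of a unital map. For a general
polynomially bounded matrix of order $n$, passing to a complete bound costs at
most a factor of order $\log n$ \cite{Bo}, and can cost one of order
$\sqrt{\log n}$ \cite{Pi}. The rate $\log\log n$ in Theorem \ref{th2} is thus not
a formal consequence of the scalar theorem.

Theorems \ref{th2} and \ref{th3} do not give the complete inequality with the
scalar constant, and we do not know whether their logarithmic terms can be
removed. Where the bounds of \cite{CG19,PT} apply and $c$ or $V$ is small, those
bounds can be better than ours.

\section{Proof of Theorem \ref{th1}}
We use the recursion over powers of $f$ due to Lorist and Schwenninger \cite{LS}.
What is added here is the separate treatment of the two parts of the kernel.

Let $P(K)$ be the left side of \eqref{cubic}. It vanishes at
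$K_1=\max(d,1+\sqrt{p/2})$ and increases strictly to infinity on $[K_1,\infty)$.
Hence $K_0\ge K_1$, and $P(K)>2q^2$ for $K>K_0$. If $d\ge\frac12$, then
$1+d\ge K_1$ and $P(1+d)-2q^2=p(2p+4q-1)\ge0$. If $d<\frac12$, then
$\frac32\ge K_1$ and $P(\frac32)\ge\frac12-p\ge q\ge 2q^2$. This gives the stated
bounds on $K_0$.

Let $\|f\|_\infty\le1$, $T=f(A)$, $\kappa=\|T\|$, and suppose that $\kappa>K_0$.
Set $k=\kappa-1$, so that $k>0$ and $2k^2>p$. The operators
$E_j=\int\bar f^{\,j}(R-\lambda I)\,ds$ commute with $T$, and
\begin{equation}\label{mom}
\int\bar f^{\,j}N\,ds=T^{*j}+E_j,\qquad \|T^j\|\le\Lambda,\qquad
\|E_j\|\le\Lambda+\int|\lambda|\,ds .
\end{equation}
Assume for the moment that $\|Tx\|=\kappa$ for a unit vector $x$. Then
$y=Tx/\kappa$ is a unit vector and $T^*y=\kappa x$. Define
\[
u(s)=x-\overline{f(\sigma)}\,y,\qquad h_j=T^{*j}x,\qquad
a_j=\Re\langle E_jx,h_j\rangle ,
\]
\[
U_\pm=\int\Big(\langle N_\pm x,x\rangle+\langle N_\pm y,y\rangle
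-2\Re\big(\bar f\,\langle N_\pm y,x\rangle\big)\Big)ds .
\]
The sequence $(a_j)$ is bounded. Since $|f|\le1$, we have
$U_\pm\ge\int\langle N_\pm u,u\rangle\,ds\ge0$, and the Cauchy--Schwarz
inequality gives $U_-\le4q$. Commutation gives
$\langle E_{j+1}y,h_j\rangle=\kappa^{-1}\langle E_{j+1}x,h_{j+1}\rangle$ for
$j\ge0$. Together with \eqref{mom}, this yields
\begin{align}
U_+-U_-&=2\rho-2\kappa-2a_1/\kappa,\label{id1}\\
\Re\int\bar f^{\,j}\langle Nu,h_j\rangle\,ds
&=-k\|h_j\|^2+a_j-a_{j+1}/\kappa\qquad(j\ge1).\label{id2}
\end{align}
Apply the Cauchy--Schwarz inequality to $N_+$ and to $N_-$ separately. The
integral in \eqref{id2} has modulus at most
$(\sqrt{pU_+}+\sqrt{qU_-})\|h_j\|\le b\|h_j\|$, where $b=\sqrt{pU_+}+2q$. So
\[
a_j-a_{j+1}/\kappa\ge k\|h_j\|^2-b\|h_j\|\ge-\frac{b^2}{4k}.
\]
Multiplying by $\kappa^{-j}$ and summing over $j\ge1$, we get
$a_1/\kappa\ge-b^2/(4k^2)$. Insert this in \eqref{id1}, and use $U_-\le4q$ and
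$\rho+2q=d$:
\begin{equation}\label{last}
2(\kappa-d)\le\frac{b^2}{2k^2}-U_+\le\frac{4q^2}{2k^2-p}.
\end{equation}
The second step is the Cauchy--Schwarz inequality in the form
\[
\big(\sqrt{pU_+}+2q\big)^2\le\big(p+(2k^2-p)\big)
\Big(U_++\frac{4q^2}{2k^2-p}\Big).
\]
Now \eqref{last} says that $P(\kappa)\le2q^2$, a contradiction.

If the norm of $T$ is not attained, take unit vectors $x$ with $\|Tx\|\to\kappa$
and keep the same definitions. Then $\|y\|\le1$, $\|y\|\to1$, and
$\|T^*y-\kappa x\|^2\le\kappa^2(1-\|y\|^2)\to0$. By \eqref{mom}, the identities
\eqref{id1} and \eqref{id2} hold with errors that tend to zero uniformly in $j$.
The inequality between the outer terms of \eqref{last} follows in the limit.
\qed

\section{Proof of Theorem \ref{th2}}
Let $\|F\|_\infty\le1$ and $\cH=\C^m\otimes H$. Operators on $H$ act on $\cH$
componentwise. Put
\[
T=F(A)=\int F\otimes R\,ds,\qquad E=\int F^*\otimes(R-\lambda I)\,ds .
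\]
Both commute with every operator on $H$ that commutes with $A$. Moreover
$T+E^*=\int F\otimes N\,ds$, and
$|\langle(F\otimes N_\pm)x,y\rangle|\le\|N_\pm^{1/2}x\|\,\|N_\pm^{1/2}y\|$ at each
boundary point. Integrating, we find
\begin{equation}\label{Phi}
\|T+E^*\|\le d .
\end{equation}
However, $E$ need not commute with $T$, so the previous proof does not carry over.

\subsection{The bound $d+2m$}
As in \cite{RS}, we estimate a fourth power. Let $\kappa\le\Lambda$ be the
supremum of $\|F(A)\|$ over all $F$ of size $m$ with $\|F\|_\infty\le1$. For a
unit vector $y\in\cH$, write $T^*y=x=(x_1,\dots,x_m)$. The entries of $E$ commute
with those of $T$, so
\[
\langle ETx,x\rangle=\sum_{a,b,c}\langle E_{ab}x_c,T_{bc}^*x_a\rangle .
\]
By \eqref{Phi}, $\sum_{a,b,c}\|E_{ab}x_c\|^2\le m\|E\|^2\|x\|^2\le
m(d+\kappa)^2\kappa^2$. For a unitary $U$ on $\C^m$, the operator $T^*UT^*$ is the
adjoint of $(FU^*F)(A)$, so $\|T^*Ux\|\le\kappa$. Averaging with respect to Haar
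measure gives
\[
\sum_{a,b,c}\|T_{bc}^*x_a\|^2=m\int\|T^*Ux\|^2\,dU\le m\kappa^2 .
\]
Therefore
\[
\|TT^*y\|^2=\langle(T^*+E)Tx,x\rangle-\langle ETx,x\rangle
\le d\kappa^3+m(d+\kappa)\kappa^2 .
\]
Taking suprema over $y$ and $F$ gives $\kappa^2\le d\kappa+m(d+\kappa)$. If
$\kappa\ge d$, the right side is at most $(d+2m)\kappa$. Hence $\kappa\le d+2m$.

\subsection{Two lemmas on similarities}
For the second bound, we look for a similarity that makes $T$ small and preserves
\eqref{Phi}. The first lemma provides similarities that preserve \eqref{Phi}. The
second shows that undoing one costs only the double logarithm of its condition
number.

\begin{lemma}\label{inv}
Let $(B_k)$ be operators on $H$ commuting with $A$, such that
$\Sigma=\sum_kB_kB_k^*$ converges in norm and is invertible. With
$S=\Sigma^{1/2}$,
\[
\|S^{-1}TS+(S^{-1}ES)^*\|\le d .
\]
\end{lemma}

\begin{proof}
The operators $W_k=S^{-1}B_k$ satisfy $\sum W_kW_k^*=I$. So the map
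$\Theta(X)=\sum W_kXW_k^*$ is contractive and preserves adjoints. If $X$ commutes
with every $B_k$, then $\Theta(X)=S^{-1}X\Sigma S^{-1}=S^{-1}XS$. The operator in
the statement is therefore $\Theta(T)+\Theta(E)^*=\Theta(T+E^*)$.
\end{proof}

\begin{lemma}\label{undo}
Let $T,E,S$ be operators on a Hilbert space with $I\preceq S\preceq e^LI$, $L>0$.
Put $T_1=S^{-1}TS$ and $E_1=S^{-1}ES$. If $\Phi=T+E^*$ and $\Phi_1=T_1+E_1^*$ have
norm at most $d$, then
\[
\|T\|\le\|T_1\|+d+\frac d\pi\Big(1+\log\Big(1+\frac{4L}\pi\Big)\Big).
\]
\end{lemma}

\begin{proof}
Let $\cD X=(\log S)X-X\log S$, so that $e^{z\cD}X=S^zXS^{-z}$. Replacing $\log S$
by $\log S-\frac L2I$ shows that $\|\cD\|\le L$. For real $t$ the maps
$e^{it\cD}$ are isometries, so $\cD$ has real spectrum. From $T_1=e^{-\cD}T$ and
$\Phi_1=T_1+e^{\cD}(\Phi-T)$ we get
$2(\cosh\cD)T=e^{\cD}\Phi+2T_1-\Phi_1$, that is,
\begin{equation}\label{solve}
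T=\tfrac12(1+\tanh\cD)\,\Phi+(\cosh\cD)^{-1}\big(T_1-\tfrac12\Phi_1\big).
\end{equation}
The classical formulas
\[
\frac1{\cosh z}=\int_{-\infty}^\infty\frac{e^{itz}\,dt}{2\cosh(\pi t/2)},\qquad
\tanh z=\int_0^\infty\frac{\sin tz}{\sinh(\pi t/2)}\,dt
\]
converge locally uniformly for $|\Im z|<\pi/2$, so they may be applied to $\cD$.
The first gives $\|(\cosh\cD)^{-1}\|\le1$. We also have $\|\sin t\cD\|\le1$ and
$\|\sin t\cD\|=\|\cD\int_0^t\cos r\cD\,dr\|\le Lt$. Splitting the second integral
at $t=1/L$, and using $\sinh v\ge v$ and $\coth v\le1+1/v$ for $v>0$, we obtain
\[
\|\tanh\cD\|\le\frac2\pi+\frac2\pi\log\coth\frac\pi{4L}
\le\frac2\pi\Big(1+\log\Big(1+\frac{4L}\pi\Big)\Big).
\]
Now take norms in \eqref{solve}.
\end{proof}

\noindent{\em Remark}: The bound on $(\cosh\cD)^{-1}$ is the inequality of Corach,
Porta and Recht \cite{CPR}, and the Fourier method is standard; see \cite{BP}. The
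bound on $\tanh\cD$ is a smooth form of the logarithmic estimate for triangular
truncation \cite{KP}.

\subsection{Construction of the similarity}
We use a weighted sum of Gram operators, in the manner of Rota \cite{Ro}. Each
term is the value at $I$ of what \cite{PT} calls a moment map. The accretivity
required there is not needed here.

Let $\cP_j$ be the linear span of the products of at most $j$ entries of $F$, with
$\cP_0$ the constants. Regard $G=\sum g_i\otimes x_i\in\cP_j\otimes\cH$ as an
$\cH$-valued function, and set
\[
ZG=\sum g_i(A)x_i=\int R(s)G(\sigma(s))\,ds .
\]
Then $FG\in\cP_{j+1}\otimes\cH$ and $Z(FG)=TZG$. Suppose we have a probability
measure $\tau$ on $\cl$ and constants $C_j$ such that
\begin{equation}\label{Cj}
\|ZG\|\le C_j\|G\|_{L^2(\tau)}\qquad(G\in\cP_j\otimes\cH,\ j\ge1).
\end{equation}
Choose functions $e_{jk}\in\cP_j$ that form an orthonormal basis of the image of
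$\cP_j$ in $L^2(\tau)$, and put $\Sigma_j=\sum_ke_{jk}(A)e_{jk}(A)^*$. In
particular $\Sigma_0=I$. By \eqref{Cj}, $Z$ annihilates $\tau$-null functions.
Expanding $G$ in the basis therefore gives, for $y\in\cH$,
\[
\langle\Sigma_jy,y\rangle^{1/2}
=\sup\big\{|\langle ZG,y\rangle|:\ G\in\cP_j\otimes\cH,\ \|G\|_{L^2(\tau)}\le1\big\}.
\]
Hence $\|\Sigma_j\|\le C_j^2$. Since
$\langle ZG,T^*y\rangle=\langle Z(FG),y\rangle$ and
$\|FG\|_{L^2(\tau)}\le\|G\|_{L^2(\tau)}$, we also have
$T\Sigma_jT^*\preceq\Sigma_{j+1}$.

Let $\beta=2+d$, and assume that
\[
1+\sum_{j\ge1}\beta^{-j}C_j\le e^L .
\]
Put $\Sigma=\sum_{j\ge0}\beta^{-2j}\Sigma_j$ and $S=\Sigma^{1/2}$. Then
$I\preceq S\preceq e^LI$ and $T\Sigma T^*\preceq\beta^2\Sigma$. The latter means
that $\|S^{-1}TS\|\le\beta$. Lemma \ref{inv} applies to the operators
$\beta^{-j}e_{jk}(A)$, so Lemma \ref{undo} gives
\[
\|T\|\le2+2d+\frac d\pi\Big(1+\log\Big(1+\frac{4L}\pi\Big)\Big).
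\]
We show below that $L=3.2\,\ell$ is admissible. This will prove \eqref{mat},
because $\ell\ge1$ gives $1+4L/\pi\le5.1\,\ell$, and $1+\log5.1<\pi$.

\subsection{Choice of the measure}
In case 4, take $d\tau=\Lambda^{-1}\|R(s)\|\,ds$ on the boundary. Then \eqref{Cj}
holds with $C_j=\Lambda$, and $1+\sum\beta^{-j}C_j\le1+\Lambda\le e^{\ell}$.

In the other cases, let $D_j$ be the dimension of the space
$\{g(A):g\in\cP_j\}$. By Auerbach's lemma, this space has a basis
$A_1,\dots,A_{D_j}$ of operators of norm one whose coordinate functionals $\xi_i$
have norm one. By Theorem \ref{th1}, the functional $g\mapsto\xi_i(g(A))$ has norm
at most $K_0$ on $\cP_j\subset C(\cl)$. The Hahn--Banach and Riesz theorems
represent it by a complex measure $\eta_i$ of total variation at most $K_0$. Thus
$ZG=\sum_iA_i\int G\,d\eta_i$. If $\tau_j$ is the probability measure proportional
to $\sum_i|\eta_i|$, it follows that
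\[
\|ZG\|\le K_0D_j\|G\|_{L^2(\tau_j)}\qquad(G\in\cP_j\otimes\cH).
\]
So \eqref{Cj} holds with $\tau=\sum_{j\ge1}2^{-j}\tau_j$ and $C_j=2^{j/2}K_0D_j$.
As $\beta\ge\max(2,K_0)$ and $D_0=1$,
\begin{equation}\label{series}
1+\sum_{j\ge1}\beta^{-j}C_j\le2\sum_{j\ge0}2^{-j/2}D_j .
\end{equation}
In case 1 we have $D_j\le\binom{m^2+j}{j}$, and the right side of \eqref{series}
is at most $2(2+\sqrt2)^{m^2+1}\le24^{m^2}$. In case 2 we have
$D_j\le\nu j+1\le\nu(j+1)$, and it is at most $2(2+\sqrt2)^2\nu\le24\nu$. In case
3 we have $D_j\le n$, and it is at most $24n$. Since $\log24<3.2$, each of these
bounds is at most $e^{3.2\ell}$. \qed

\medskip
\noindent{\em Remark}: Case 2 used only the inequality $D_j\le\nu j+1$. It
therefore covers matrix polynomials of degree at most $\nu$ in any one scalar
function.

\section{Proof of Theorem \ref{th3}}
Let $\kappa\le\Lambda$ be the supremum of $\|F(A)\|$ over all $F$, of all sizes,
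with $\|F\|_\infty\le1$. Let $\psi=\varphi^{-1}$. By density it is enough to
consider finite sums $F=\sum F_k\psi^k$. Their coefficients satisfy $\|F_k\|\le1$.

Put $M=\lceil32\delta^{-4}\rceil$, and let
$\mathcal F_MF=\sum(1-k/M)_+F_k\psi^k$ be the Fej\'er mean, which has norm at most
one. Split $F=F^\flat+F^\sharp$, where
$F^\flat=\frac32\mathcal F_{3M}F-\frac12\mathcal F_MF$. Then
\[
\|F^\flat\|_\infty\le2,\qquad\|F^\sharp\|_\infty\le3,\qquad
F^\sharp=\sum_{k>M}F_k^\sharp\psi^k,\qquad\|F_k^\sharp\|\le1 .
\]
With $\ell_\delta=1+\log\frac1\delta$ we have $1+\log3M\le6\ell_\delta$. The last
remark gives
\begin{equation}\label{low}
\|F^\flat(A)\|\le4+6d+\frac{2d}\pi\log(6\ell_\delta).
\end{equation}

To treat $F^\sharp$, expand
$\log\frac{\varphi(t)-\varphi(w)}{t-w}=\sum_{k,l\ge0}c_{kl}t^kw^l$. For a
univalent function on the unit disk, the Grunsky inequalities
\cite[Chapter 4]{Du} imply $\sqrt{kl}\,|c_{kl}|\le1$ for $k,l\ge1$. After
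rescaling, this gives here $|c_{kl}|\le e^{-(k+l)\delta}$ for $k,l\ge1$.
Differentiating the expansion in $t$, we get
\[
\frac{\varphi'(t)}{\varphi(t)-\varphi(w)}
=\frac1{t-w}+\sum_{k\ge1,\ l\ge0}k\,c_{kl}\,t^{k-1}w^l .
\]
Substitute $w=\psi(A)$, whose spectral radius is less than one, and integrate
against $t^{-k}\,dt/2\pi i$ on the unit circle. For $k\ge1$ the first term
contributes nothing, so
$\int\bar\psi^{\,k}R\,ds=k\sum_{l\ge0}c_{kl}\psi(A)^l$. The operator $E$ belonging
to $F^\sharp$ is therefore $G_0\otimes I+G(A)$, where $G_0$ is a constant matrix
and
\[
G=\sum_{k>M}\sum_{l\ge1}k\,c_{kl}\,(F_k^\sharp)^*\psi^l .
\]
Using $\sum_{l\ge1}e^{-l\delta}\le\delta^{-1}$ and
$\sum_{k\ge1}ke^{-k\delta/2}\le4\delta^{-2}$, we find
\[
\|G\|_\infty\le4\delta^{-3}e^{-M\delta/2}\le\frac8{M\delta^4}\le\frac14 .
\]
By \eqref{Phi}, $\|F^\sharp(A)+G_0^*\otimes I+G(A)^*\|\le3d$. Take a boundary
point $a$ of ${\rm Sp}(A)$ and unit vectors $x_j$ with $(A-aI)x_j\to0$.
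Compressing to $\C^m\otimes x_j$ and passing to the limit gives
$\|F^\sharp(a)+G_0^*+G(a)^*\|\le3d$. Thus $\|G_0\|\le3d+\frac{13}4$, and
\[
\|F^\sharp(A)\|\le3d+\|G_0\|+\|G(A)\|\le6d+\tfrac{13}4+\tfrac\kappa4 .
\]
Adding \eqref{low} and taking the supremum over $F$, we obtain
\[
\tfrac34\kappa\le\tfrac{29}4+\Big(12+\frac2\pi\log6\Big)d
+\frac{2d}\pi\log\ell_\delta .
\]
This implies $\kappa\le10+18d+d\log\ell_\delta$. \qed

\section{Choice of the splitting}\label{choice}
The simplest choice is $\lambda=0$, with $N_\pm=\mu_\pm$ the positive and negative
parts of $\mu(\sigma,A)$. It requires no assumption beyond
${\rm Sp}(A)\subset\Omega$.

\begin{corollary}\label{cor}
Let $d=\|\int|\mu(\sigma,A)|\,ds\|$. Then $\cl$ is a $K$-spectral set for $A$ with
\[
K=d+\frac{d-2}{4d-1}<d+\frac14 .
\]
\end{corollary}

\begin{proof}
Since $\int|\mu|\,ds=2I+2\int\mu_-\,ds$, we have $d=2+2q=p+q$. If $q=0$, then
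$K_0=2$. If $q>0$, then \eqref{cubic} and $K_0\ge d$ give
\[
K_0-d\le\frac{2q^2}{2(1+2q)^2-2-q}=\frac{2q}{8q+7}=\frac{d-2}{4d-1}.\qedhere
\]
\end{proof}

Upper bounds for the kernel can now be used as well as lower bounds. If
$\mu(\sigma,A)\preceq\lambda(s)I$, take $N_+=0$. The root of \eqref{cubic} is then
$K_0=1+q=\int\lambda\,ds-1$.

The best choice allowed in \cite{CG26} is
$\lambda_{\min}(s)=\min{\rm Sp}\,\mu(\sigma,A)$, which gives the mass
$\rho_*=2-\int\lambda_{\min}\,ds$. The next lemma shows that this choice can be
improved whenever the lowest eigenvectors change direction enough along the
boundary.

\begin{lemma}
Let $A$ be a matrix with $\rho_*>2$, and let $\Pi(s)$ be the orthogonal projection
on the lowest eigenspace of $\mu(\sigma,A)$. If
$\|\int w\Pi\,ds\|<\frac12\int w\,ds$ for some bounded measurable $w\ge0$, then
some splitting has $K_0<\rho_*$.
\end{lemma}

\begin{proof}
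Take $\lambda=\lambda_{\min}+\varepsilon w$, and let $N_\pm$ be the positive and
negative parts of $N$. Then $0\preceq N_-\preceq\varepsilon wI$, and
$N_-/\varepsilon\to w\Pi$ pointwise as $\varepsilon\downarrow0$. By dominated
convergence,
\[
d=\rho+2q=\rho_*-\varepsilon\Big(\int w\,ds-2\Big\|\int w\Pi\,ds\Big\|\Big)
+o(\varepsilon).
\]
Both $p$ and $d$ tend to $\rho_*$, and $2(\rho_*-1)^2>\rho_*$. So \eqref{cubic}
gives $K_0-d=O(q^2)=O(\varepsilon^2)$.
\end{proof}

\section{Examples}\label{examples}
\subsection{The term $p+q$ is necessary}
Given $p,q\ge0$, let $\Omega$ be the unit disk,
$A=\left(\begin{smallmatrix}0&p+q\\0&0\end{smallmatrix}\right)$ and
$\lambda=(2-p+q)/2\pi$. Then
\[
2\pi N(\theta)=p\begin{pmatrix}1&e^{-i\theta}\\e^{i\theta}&1\end{pmatrix}
-q\begin{pmatrix}1&-e^{-i\theta}\\-e^{i\theta}&1\end{pmatrix}
\]
is a splitting with the prescribed $p$ and $q$, and $f(z)=z$ gives
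$\|f(A)\|=p+q$. For $d\ge\frac12$, Theorem \ref{th1} is thus within $1$ of the
best possible bound in terms of $p$ and $q$. The coefficient of $d$ in the bound
$d+2m$ is also optimal.

\subsection{A Jordan block}
Disks can be treated by other means, but they allow an exact comparison of Theorem
\ref{th1} with \cite{CG26}. Let $A$ be the nilpotent Jordan block of even order
$n=2h$. Fix $\gamma\ge3$, and put $a=\gamma^{1/(n-1)}$ and $\Omega=\{|z|<1/a\}$.
The function $(az)^{n-1}$ shows that every spectral constant is at least $\gamma$.
With $\sigma=e^{i\theta}/a$,
\[
\mu(\sigma,A)\,ds=\Delta_\theta(I+Q)\Delta_\theta^*\,\frac{d\theta}{2\pi},\qquad
Q=(a^{|j-k|})_{j,k},\qquad\Delta_\theta={\rm diag}(e^{ij\theta}).
\]
Hence $\rho_*=1-\min{\rm Sp}(Q)$. Let $v$ have its first $h$ entries equal to $1$
and the others equal to $-1$. Then
\[
-\langle Qv,v\rangle=2\sum_{j,k=0}^{h-1}\big(a^{j+k+1}-a^{|j-k|}\big)
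\ge2\log a\sum_{j,k=0}^{h-1}\big(2\min(j,k)+1\big)\ge\frac{4h^3}3\log a .
\]
So the best constant obtainable from \cite[Theorem 1]{CG26} is at least
$1+\frac n6\log\gamma$.

Now take $\lambda\,ds=d\theta/2\pi$ and let $r=n-1$. Extend $j\mapsto a^{|j|}$
from $|j|\le r$ with period $2r$. Its discrete Fourier expansion is
\[
a^{|j|}=\sum_{k=0}^{2r-1}c_ke^{i\pi kj/r},\qquad
c_k=\frac{(a-a^{-1})\big((-1)^k\gamma-1\big)}
{2r\big(a+a^{-1}-2\cos(\pi k/r)\big)} .
\]
The sign of $c_k$ is $(-1)^k$. Setting $j=0$ and $j=r$ gives $\sum c_k=1$ and
$\sum|c_k|=\gamma$. Separating even and odd $k$ therefore writes $Q=Q_+-Q_-$,
where $Q_\pm\succeq0$ have constant diagonals $(\gamma\pm1)/2$. Integration in
$\theta$ retains only the diagonal, so $p=(\gamma+1)/2$, $q=(\gamma-1)/2$ and
$d=\gamma$. By \eqref{cubic},
\[
K_0\le\gamma+\frac{(\gamma-1)^2}{4(\gamma-1)^2-(\gamma+1)}\le\gamma+\frac13 .
\]
Theorem \ref{th1} is within $\frac13$ of the true constant for every even $n$,
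while the bound of \cite{CG26} grows at least linearly in $n$.

\subsection{Convex domains with holes}
Let $\Omega$ be obtained from a convex domain containing $\overline{W(A)}$ by
removing finitely many pieces, of any shape, that avoid ${\rm Sp}(A)$. Let
$\Gamma_1,\dots,\Gamma_J$ be the new boundary arcs. The kernel is positive on the
rest of the boundary, so Corollary \ref{cor} gives the constant
\[
\frac94+2\,\Big\|\sum_{j=1}^J\int_{\Gamma_j}\mu_-(\sigma,A)\,ds\Big\| .
\]
In \cite[Section 4.4]{CG26}, each removed disk contributes its own term to the
constant. Here the norm is taken after summation. The contributions of different
holes do not accumulate when they act on orthogonal subspaces.

\section{Applications}
The constant $K_0$ can replace the one of \cite{CG26} in the GMRES estimates given
there. If $r_k$ is the residual after $k$ steps, then
\[
\|r_k\|\le K_0\,\|r_0\|\,\min\{\|g\|_\infty:\ g\text{ a polynomial},\
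\deg g\le k,\ g(0)=1\}.
\]

Matrix-valued functions arise in the stability analysis of multistep schemes. An
$m$-step scheme for $u'=Au$ with a fixed step size takes the form
$U_{k+1}=C(A)U_k$, with $C$ a rational $m\times m$ matrix. Suppose that $C$ has no
pole in $\cl$ and that $\|C(z)^k\|\le M$ on $\cl$ for all $k$. Theorem \ref{th2}
gives
\[
\|U_k\|\le M\min\Big\{d+2m,\ 2+3d+\frac{2d}\pi\log m\Big\}\,\|U_0\| .
\]
This is uniform in the number of time steps and in the dimension of $H$, and the
factor multiplying $M$ depends on the shape of $\Omega$ only through $d$.

Finally, by Paulsen's similarity theorem \cite{Pa}, $\cl$ is a complete
$K$-spectral set for $A$ exactly when it is a complete $1$-spectral set for some
$S^{-1}AS$ with $\|S\|\,\|S^{-1}\|\le K$. Every matrix of order $n$ that satisfies
the hypothesis of \cite[Theorem 1]{CG26} therefore admits such a similarity, with
condition number at most $2+3\rho+\frac\rho\pi\log(1+\log n)$.

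\end{document}
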